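\documentclass[11pt,reqno]{amsart}

\usepackage{amssymb}
\usepackage{mathrsfs}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Def}{Definition}[section]
\numberwithin{equation}{section}

\newcommand\ar{\mathbb{R}}
\newcommand\Hs{\mathcal{H}}
\newcommand\Cs{\mathcal{C}}
\newcommand\Ks{\mathcal{K}}
\newcommand\Us{\mathcal{U}}
\newcommand\Conv{\mathscr{C}_{\Hs}}
\newcommand\Ex{\mathbb{E}}
\newcommand\one{\mathbf{1}}
\newcommand\eps{\varepsilon}
\newcommand\BV{\mathit{BV}}
\newcommand\de{\,\mathrm{d}}
\newcommand\D{\mathrm{D}}
\newcommand\Dc{\mathrm{D}^{c}}
\newcommand\norm[1]{\Vert #1\Vert}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\oc[1]{\mathopen{]}#1\mathclose{]}}
\newcommand\co[1]{\mathopen{[}#1\mathclose{[}}
\newcommand\oo[1]{\mathopen{]}#1\mathclose{[}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Proj}{Proj}
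\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\V}{V}
\DeclareMathOperator{\W}{W}

\begin{document}

\title[Pointwise summable jump maps]{Sweeping processes with pointwise summable jump maps: the sharp exponent $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider sweeping processes in a Hilbert space, driven by a right continuous convex moving set of bounded variation, whose behaviour at countably many times is prescribed by nonexpansive maps $g_t$. Recupero and Santambrogio proved well-posedness when the uniform norms of $g_t-\Id$ are summable. We show that summability at each point of the space is enough, if solutions are sought among functions with finite $p$-variation for some $p<2$ and unconditionally summable jumps. The solution has finite $3/2$-variation, and this cannot be improved: every positive nonincreasing sequence in $\ell^{3/2}$ is the sequence of jump lengths of such a solution in $\ell^2$. In $\ar^d$ the solution has bounded variation, and taking the supremum out of the sum in the variation estimate costs a factor of exact order $\sqrt{d/\log d}$.
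\end{abstract}

\maketitle

\section{Introduction}

Let $\Hs$ be a real Hilbert space and let $\Cs(t)$, $t\in[a,b]$, be a closed convex subset of $\Hs$ which moves right continuously and with bounded variation. The sweeping process of J.J. Moreau \cite{Mor77} describes a point $y(t)\in\Cs(t)$ which is displaced only along inward normals of $\Cs(t)$. When the set jumps, the point is projected onto its new position. In \cite{RecSan18} V. Recupero and F. Santambrogio replace this projection, at the times $t$ of a countable set $S$, by arbitrary nonexpansive maps $g_t:\Cs(t-)\to\Cs(t)$. Their problem asks for a right continuous function $y$ of bounded variation, a finite positive measure $\mu$ and a $\mu$-integrable function $v$ such that
\begin{alignat}{2}
 & y(t)\in\Cs(t) &\quad& \forall t\in[a,b], \label{i1}\\
 & \D y=v\mu,\quad -v(t)\in N_{\Cs(t)}(y(t)) && \text{for $\mu$-a.e. $t\notin S$}, \label{i2}\\
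 & y(t)=g_t(y(t-)) && \forall t\in S, \label{i3}\\
 & y(a)=y_0, \label{i4}
\end{alignat}
where $N_{\Cs(t)}$ is the exterior normal cone. They prove in \cite[Theorem 3.1]{RecSan18} that there is exactly one solution provided that
\begin{equation}\label{unif}
 \sum_{t\in S}\ \sup_{x\in\Cs(t-)}\norm{g_t(x)-x}<\infty ,
\end{equation}
and they use this series to estimate the variation of $y$.

When the jumps are projections, the assumptions on the moving set have been relaxed in several ways (see, e.g., \cite{Mon93,Rec20,KreMonRec20,Rec24}). We do not know of any corresponding improvement of \eqref{unif} for general jump maps. This condition charges each $g_t$ with its largest displacement, as if the solution met every map at its worst point. The aim of the present paper is to find out what remains of the theorem if the supremum is dropped, so that we only assume
\begin{equation}\label{point}
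 \sum_{t\in S}\norm{g_t(x)-x}<\infty\qquad\forall x\in\Hs .
\end{equation}
Here the $g_t$ are extended to nonexpansive maps of $\Hs$. For suitable extensions \eqref{unif} implies \eqref{point}.

In infinite dimension bounded variation is lost, even if the series in \eqref{point} is bounded uniformly in $x$, and the loss can be measured exactly. We construct examples in $\ell^2$ in which the lengths of the jumps of $y$ form any given positive nonincreasing sequence in $\ell^{3/2}$. Nothing worse can happen. Under \eqref{point} the problem has a unique solution with unconditionally summable jumps and finite $p$-variation for some $p<2$, and this solution has finite $3/2$-variation. If all the sets $\Cs(t)$ and $\Cs(t-)$ have interior points, it is enough to sum in \eqref{point} over those $t$ for which $x\in\Cs(t-)$.

In $\ar^d$ the solution does have bounded variation. If the series in \eqref{point} is bounded by $M$, the prescribed jumps contribute at most $4M\sqrt{d/\log d}$ to the variation for $d\ge2$, and we show that this order is attained. Moreover, when $\Cs(t)=\ar^d$ for all $t$, condition \eqref{point} is necessary if the problem is to be solvable for all initial points and all placements of the jump times.

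A rough count explains the exponent. Take $N$ maps, each of which pushes some point by $\alpha$, in $N$ orthogonal directions. A nonexpansive map which pushes a point must move the whole half-space behind it. However, it can do so by at most $\delta\alpha$ outside a cone of half-angle $\arccos\delta$. If the cones have a common vertex, a point lies in at most $\delta^{-2}$ of them, so its displacements add up to at most $\alpha(N\delta+\delta^{-2})$. For the best $\delta$ this is of order $\alpha N^{2/3}$.

The matching upper bound is the main step of our proof. The interior ball argument, familiar for sweeping processes \cite{Mon93} and for quasi-Fej\'er sequences \cite{Com01}, bounds the variation of each scalar function $\ip{y}{w}$. By the theorem of Orlicz \cite{Orl33} this controls the $2$-variation of $y$, which just fails to be enough for Young's inequality \cite{You36} to give a chain rule for $\norm{y}^2$. We pass from $2$ to $3/2$ by testing the monotone maps $\Id-g_t$ at a sparse random point. The chain rule then yields uniqueness and, through a monotonicity argument in the manner of Minty \cite{Min62}, existence.

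Section \ref{S:prel} collects the tools we need. The main results are stated in Section \ref{S:main} and proved in Section \ref{S:proofs}. In Section \ref{S:appl} we discuss infinite products of nonexpansive maps and the necessity of the assumptions.

\section{Preliminaries}\label{S:prel}

Throughout, $\Hs$ is a real Hilbert space, $B_r(c)$ is the closed ball with centre $c$ and radius $r>0$, and $-\infty<a<b<\infty$. For $f:E\to\Hs$ we write $\norm{f}_\infty:=\sup_E\norm{f}$.

\subsection{Nonexpansive maps}

A map $g$ is \emph{nonexpansive} if its Lipschitz constant is at most $1$. In this case $A=\Id-g$ is \emph{monotone}, i.e. $\ip{A(x)-A(z)}{x-z}\ge0$ for all $x,z$. If $G_1,\dots,G_n:\Hs\to\Hs$ are nonexpansive, the triangle inequality and induction give
\begin{equation}\label{comp}
 \norm{G_n\circ\dots\circ G_1(z)-z}\le\sum_{k=1}^n\norm{G_k(z)-z}\qquad\forall z\in\Hs .
\end{equation}
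A map $T$ is \emph{firmly nonexpansive} if $2T-\Id$ is nonexpansive. By \cite[Corollary 5]{Bau07}, a firmly nonexpansive map $T:E\to\Hs$, $\varnothing\ne E\subseteq\Hs$, has a firmly nonexpansive extension to $\Hs$ with values in the closed convex hull of $T(E)$. Taking $T=(\Id-g)/2$ we obtain the following form of Kirszbraun's theorem.

\begin{Prop}\label{P:ext}
Every nonexpansive map $g:E\to\Hs$, $\varnothing\ne E\subseteq\Hs$, has a nonexpansive extension $\widetilde g:\Hs\to\Hs$ with $\norm{\widetilde g-\Id}_\infty=\sup_{x\in E}\norm{g(x)-x}$.
\end{Prop}

\subsection{Variations}

If $J\subseteq\ar$, $f:J\to\Hs$ and $p\ge1$, we set
\[
 \V_p(f):=\sup\Big\{\Big(\sum_{j=1}^n\norm{f(t_j)-f(t_{j-1})}^p\Big)^{1/p}\ :\ t_0<\dots<t_n\text{ in }J\Big\},
\]
and
\[
 \V(f):=\V_1(f),\qquad \norm{f}_{(p)}:=\norm{f}_\infty+\V_p(f),\qquad \W(f):=\sup_{\norm{w}\le1}\V(\ip{f}{w}).
\]
These definitions apply in particular to sequences. A function with finite $p$-variation on an interval has one-sided limits everywhere. For $q>p$ we have
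\begin{equation}\label{interp}
 \V_q(f)\le(2\norm{f}_\infty)^{1-p/q}\,\V_p(f)^{p/q}.
\end{equation}
For $\beta=(\beta_1,\dots,\beta_N)\in\Hs^N$ let $\sigma(\beta):=\sup_{\norm{w}\le1}\sum_k|\ip{\beta_k}{w}|$. Averaging $\norm{\sum_k\pm\beta_k}^2$ over all signs gives Orlicz's inequality
\begin{equation}\label{orlicz}
 \sum_k\norm{\beta_k}^2\le\sigma(\beta)^2 .
\end{equation}
In particular $\V_2(f)\le\W(f)$. The next lemma is a case of Young's inequality \cite{You36}, whose proof we recall.

\begin{Lem}\label{L:young}
Let $1\le q<2$ and $c_q:=\sum_{n\ge1}n^{-1/q-1/2}$. Then
\[
 \sum_{k=1}^N|\ip{u_k}{\beta_k}|\le c_q\norm{u}_{(q)}\,\sigma(\beta)\qquad\forall u,\beta\in\Hs^N .
\]
\end{Lem}

\begin{proof}
Since $\sigma(\beta)$ does not depend on the signs of the $\beta_k$, it suffices to estimate $\sum_k\ip{u_k}{\beta_k}$. If $N\ge2$, by \eqref{orlicz} and the inequality between geometric and arithmetic means there is $k<N$ with
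\[
 \norm{u_{k+1}-u_k}\,\norm{\beta_{k+1}}\le(N-1)^{-1/q-1/2}\,\V_q(u)\,\sigma(\beta).
\]
Replacing the terms of index $k$ and $k+1$ by $\ip{u_k}{\beta_k+\beta_{k+1}}$ changes the sum by at most this amount and increases neither $\V_q$ nor $\sigma$. After $N-1$ such steps we are left with $\ip{u_1}{\sum_k\beta_k}\le\norm{u_1}\sigma(\beta)$.
\end{proof}

The nonatomic part of a finite measure $\mu$ is denoted by $\mu^c$. If $h:[a,b]\to\ar$ has bounded variation, $\D h$ is its differential measure and $\Dc h:=(\D h)^c$. For $s<t$ we have
\begin{equation}\label{decomp}
 h(t)-h(s)=\Dc h([s,t])+\sum_{s\le\tau<t}\big(h(\tau+)-h(\tau)\big)+\sum_{s<\tau\le t}\big(h(\tau)-h(\tau-)\big).
\end{equation}

\subsection{Classical sweeping processes}\label{SS:moreau}

Let $\Conv$ be the family of nonempty closed convex subsets of $\Hs$, with the Hausdorff distance. For $x\in\Ks\in\Conv$ we set $N_\Ks(x):=\{\xi:\ip{\xi}{z-x}\le0\ \forall z\in\Ks\}$, and $\Proj_\Ks$ is the projection onto $\Ks$. Let $\Cs\in\BV^r([a,b];\Conv)$, i.e. let $\Cs$ be right continuous with finite variation $\V(\Cs)$. We set $\Cs(a-):=\Cs(a)$, and we denote by $\lambda$ the measure such that $\lambda([a,t])$ is the variation of $\Cs$ on $[a,t]$.

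We shall use the following results of Moreau \cite{Mor77} (see also \cite[Section 4]{RecSan18}). If $S=\varnothing$, problem \eqref{i1}--\eqref{i4} has a unique solution $y$ from every initial time and every point of the set at that time. It satisfies $\D y=v\lambda$ with $\norm{v}\le1$ and $-v(t)\in N_{\Cs(t)}(y(t))$ for $\lambda$-a.e. $t$. In particular $y(t)=\Proj_{\Cs(t)}(y(t-))$. The distance between two solutions is nonincreasing. We also need the inequality $\D\norm{f}^2\le2\ip{f}{\D f}$, valid for right continuous $f:[a,b]\to\Hs$ of bounded variation \cite{Mor76}.

\section{Main results}\label{S:main}

Our standing assumption is that
\begin{equation}\label{data}
 \begin{cases}
 \Cs\in\BV^r([a,b];\Conv),\quad S\subseteq\oc{a,b}\text{ is at most countable},\\
 g_t:\Hs\to\Hs\text{ is nonexpansive and }g_t(\Cs(t-))\subseteq\Cs(t)\quad\forall t\in S .
 \end{cases}
\end{equation}
By Proposition \ref{P:ext} nothing is lost by having $g_t$ defined on all of $\Hs$.

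\begin{Def}\label{D:sol}
A \emph{solution} starting from $y_0\in\Cs(a)$ is a right continuous function $y:[a,b]\to\Hs$, with $\V_p(y)<\infty$ for some $p<2$, for which there are a finite positive Borel measure $\mu$ with $\mu(S)=0$ and $v\in L^1(\mu;\Hs)$ such that
\begin{alignat}{2}
 & y(t)\in\Cs(t) &\quad& \forall t\in[a,b], \label{s1}\\
 & -v(t)\in N_{\Cs(t)}(y(t)) && \text{for $\mu$-a.e. $t$}, \label{s2}\\
 & y(t)=y_0+\int_{\oc{a,t}}v\de\mu+\sum_{s\in S\cap\oc{a,t}}\big(g_s(y(s-))-y(s-)\big) && \forall t\in[a,b], \label{s3}
\end{alignat}
the series being unconditionally convergent.
\end{Def}

The series in \eqref{s3} then converges uniformly in $t$, so a solution satisfies \eqref{i3}. It also satisfies $\W(y)<\infty$. A solution has bounded variation if and only if the series converges absolutely, and the solutions of bounded variation are exactly the solutions of \eqref{i1}--\eqref{i4}.

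For a finite set $F\subseteq S$ we denote by $y_F$ the function which starts from $y_0$, jumps according to $y_F(t)=g_t(y_F(t-))$ at every $t\in F$, and follows the classical sweeping process at all other times. These are the approximations used in \cite{RecSan18}.

\begin{Thm}\label{T:main}
Assume \eqref{data} and one of the following conditions.
\begin{itemize}
\item[(A)] $\sum_{t\in S}\norm{g_t(x)-x}<\infty$ for every $x\in\Hs$.
\item[(B)] $\Cs(t)$ and $\Cs(t-)$ have nonempty interior for every $t\in[a,b]$, and
\[
 \sum_{t\in S\,:\ x\in\Cs(t-)}\norm{g_t(x)-x}<\infty\qquad\forall x\in\Hs .
\]
\end{itemize}
Then for every $y_0\in\Cs(a)$ there is a unique solution $y$, and
\[
 \V_{3/2}(y)<\infty .
\]
If $(F_n)$ is an increasing sequence of finite sets with union $S$, then $y_{F_n}\to y$ uniformly. The distance between two solutions is nonincreasing in time. If $\dim\Hs<\infty$, then $y$ has bounded variation and solves \eqref{i1}--\eqref{i4}.
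\end{Thm}

If \eqref{unif} holds and the maps are extended from $\Cs(t-)$ by Proposition \ref{P:ext}, then (A) holds and the series in \eqref{s3} converges absolutely. Thus Theorem \ref{T:main} contains the existence and uniqueness theorem recalled in the Introduction. The next result shows that the regularity we obtain is the best possible.

\begin{Thm}\label{T:sharp}
Let $\Hs=\ell^2$, $\Cs(t)=\Hs$ for all $t$, $y_0=0$, and $S=\{t_k\}$ with $a<t_1<t_2<\cdots\to b$. For a nonincreasing sequence $\alpha=(\alpha_k)$ of positive numbers the following are equivalent.
\begin{itemize}
\item[(i)] There are nonexpansive maps $g_{t_k}$ satisfying {\rm(A)} for which the solution has $\norm{y(t_k)-y(t_k-)}=\alpha_k$ for every $k$.
\item[(ii)] $\sum_k\alpha_k^{3/2}<\infty$.
\end{itemize}
If {\rm(ii)} holds, the maps can be chosen so that, in addition,
\[
 \norm{g_{t_k}-\Id}_\infty=\alpha_k,\qquad\sup_{x\in\Hs}\sum_k\norm{g_{t_k}(x)-x}\le14\,\norm{\alpha}_{\ell^{3/2}} .
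\]
\end{Thm}

For instance, if $\alpha_k=k^{-2/3}/\log(k+1)$, then $\V_p(y)=\infty$ for every $p<3/2$, and problem \eqref{i1}--\eqref{i4} has no solution of bounded variation.

Our last theorem gives explicit estimates when the series in (A) is bounded.

\begin{Thm}\label{T:dim}
Assume \eqref{data} and $M:=\sup_{x\in\Hs}\sum_{t\in S}\norm{g_t(x)-x}<\infty$, and let $y$ be a solution. Then
\begin{equation}\label{glob}
 \Big(\sum_{t\in S}\norm{g_t-\Id}_\infty^{3/2}\Big)^{2/3}\le24M,\qquad\V_{3/2}(y)\le24\,(\V(\Cs)+M).
\end{equation}
If $\Hs=\ar^d$, $d\ge2$, and $\kappa_d:=\sqrt{d/\log d}$, then
\begin{equation}\label{dim}
 \sum_{t\in S}\norm{g_t-\Id}_\infty\le4\kappa_dM,\qquad\V(y)\le\V(\Cs)+4\kappa_dM .
\end{equation}
Conversely, for every $d\ge2$ there is an example with $\Cs(t)=\ar^d$ for all $t$, $S$ finite, and $\V(y)\ge\kappa_dM/8>0$.
\end{Thm}

\section{Proofs}\label{S:proofs}

We begin with the inequality from which the exponent $3/2$ originates. Notice that the points $u_k$ need not belong to the ball on which the assumption is made.

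\begin{Lem}\label{L:key}
Let $A_1,\dots,A_N:\Hs\to\Hs$ be monotone maps such that $\sum_k\norm{A_k(z)}\le M$ for every $z\in B_{2r}(0)$. If $u\in\Hs^N$ and $1\le q<2$, then
\begin{equation}\label{key}
 \Big(\sum_k\norm{A_k(u_k)}^{3/2}\Big)^{2/3}\le24M+\frac1r\Big(\sum_k\ip{A_k(u_k)}{u_k}+32\,c_qM\norm{u}_{(q)}\Big).
\end{equation}
\end{Lem}

\begin{proof}
We may discard the indices with $A_k(u_k)=0$. Write $A_k(u_k)=\alpha_ke_k$ with $\alpha_k>0$ and $\norm{e_k}=1$. Let $Q$ be the left hand side of \eqref{key} and set $p_k:=(\alpha_k/Q)^{1/2}$. Then
\[
 0<p_k\le1,\qquad\sum_kp_k^3=1,\qquad\sum_kp_k\alpha_k=Q .
\]
Let $\xi_1,\dots,\xi_N$ be independent random variables, $\xi_k$ taking each of the values $1$ and $-1$ with probability $p_k/4$ and the value $0$ otherwise. Set
\[
 X:=r\sum_j\xi_jp_je_j,\qquad X_k:=X-r\xi_kp_ke_k,\qquad Y_k:=X_k+rp_ke_k .
\]
Since $\Ex\norm{X_k}^2\le r^2/2$, the event $\Omega_k:=\{\norm{X_k}\le r\}$ has probability at least $1/2$. Let $\Ex_k$ be the expectation conditioned on $\Omega_k$. By symmetry $\Ex_kX_k=0$.

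The variable $\xi_k$ is independent of $X_k$, and $X=Y_k$ when $\xi_k=1$. Hence
\[
 p_k\Ex_k\norm{A_k(Y_k)}\le8\,\Ex\big[\one_{\Omega_k}\one_{\{\xi_k=1\}}\norm{A_k(X)}\big]\le8\,\Ex\big[\one_{\{\norm{X}\le2r\}}\norm{A_k(X)}\big],
\]
and therefore
\begin{equation}\label{k1}
 \sum_kp_k\Ex_k\norm{A_k(Y_k)}\le8M .
\end{equation}
Similarly $X=X_k$ when $\xi_k=0$, which has probability at least $1/2$. Thus for every map $\omega:B_r(0)\to B_r(0)$ we have
\begin{equation}\label{k2}
 \sum_k\Ex_k\norm{A_k(X_k+\omega(X_k))}\le4\,\Ex\Big[\one_{\{\norm{X}\le r\}}\sum_k\norm{A_k(X+\omega(X))}\Big]\le4M .
\end{equation}
If $\norm{w}\le r$, the monotonicity of $A_k$ at the points $X_k+w$ and $Y_k$, whose difference is $w-rp_ke_k$, gives
\[
 \ip{A_k(Y_k)}{w}\le rp_k\norm{A_k(Y_k)}+2r\norm{A_k(X_k+w)} .
\]
Together with \eqref{k1} and \eqref{k2} this yields
\begin{equation}\label{k3}
 \sum_k\Ex_k\big[\ip{A_k(Y_k)}{\omega(X_k)}^+\big]\le16Mr .
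\end{equation}
Let $\beta_k:=\Ex_kA_k(Y_k)$. Choosing the constant maps $\omega=\pm w$ in \eqref{k3}, we find that $\sigma(\beta)\le32M$.

Finally, the monotonicity of $A_k$ at $Y_k$ and $u_k$ reads $\alpha_k\ip{e_k}{Y_k-u_k}\le\ip{A_k(Y_k)}{Y_k-u_k}$. Applying $\Ex_k$ we get
\[
 rp_k\alpha_k\le\ip{A_k(u_k)}{u_k}+\Ex_k\ip{A_k(Y_k)}{X_k}+rp_k\Ex_k\norm{A_k(Y_k)}-\ip{\beta_k}{u_k}.
\]
We sum over $k$. The last three terms are estimated by \eqref{k3} with $\omega=\Id$, by \eqref{k1}, and by Lemma \ref{L:young}, respectively, and \eqref{key} follows.
\end{proof}

Along an orbit the right hand side of \eqref{key} can be absorbed.

\begin{Lem}\label{L:orbit}
Let $G_1,\dots,G_N:\Hs\to\Hs$ be nonexpansive, with $\sum_k\norm{G_k(z)-z}\le M$ for every $z\in B_{2r}(c)$. If $\norm{u_0-c}\le R$ and $u_k=G_k(u_{k-1})$ for $1\le k\le N$, then $\norm{u-c}_{(3/2)}+\W(u)$ is bounded by a constant depending only on $r$, $R$ and $M$.
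\end{Lem}

\begin{proof}
We may assume $c=0$. Set $L:=R+2r+M$. For $\norm{z}\le2r$ we have
\[
 \norm{u_k-z}\le\norm{u_{k-1}-z}+\norm{G_k(z)-z}.
\]
So the sequence $\norm{u_k-z}$ is bounded by $L$ and has variation at most $2L$, and its square has variation at most $4L^2$. From $4\ip{u_k}{z}=\norm{u_k+z}^2-\norm{u_k-z}^2$ we deduce that $\W(u)\le L^2/r$. By \eqref{orlicz},
\[
 2\sum_k\ip{u_{k-1}-u_k}{u_{k-1}}=\norm{u_0}^2-\norm{u_N}^2+\sum_k\norm{u_k-u_{k-1}}^2\le R^2+L^4/r^2 .
\]
Lemma \ref{L:key}, applied to the maps $\Id-G_k$ and the points $u_{k-1}$ with $q=7/4$, now gives
\[
 \Big(\sum_k\norm{u_k-u_{k-1}}^{3/2}\Big)^{2/3}\le K\big(1+\V_{7/4}(u)\big),
\]
where $K$ depends only on $r,R,M$. By \eqref{comp} the assumptions are preserved if the $G_k$ are composed in consecutive blocks. Hence the same bound holds for every subsequence of $u$ which starts with $u_0$. Using \eqref{interp} we obtain
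\[
 \V_{3/2}(u)\le K\big(1+(2L)^{1/7}\V_{3/2}(u)^{6/7}\big).
\]
As $\V_{3/2}(u)$ is finite, the lemma follows.
\end{proof}

Next we prove the chain rule. Right continuity is not assumed here.

\begin{Lem}\label{L:chain}
Let $f:[a,b]\to\Hs$ satisfy $\W(f)<\infty$ and $\V_p(f)<\infty$ for some $p<2$. Then
\begin{equation}\label{sq}
 \V(\norm{f}^2)\le2c_p\norm{f}_{(p)}\W(f).
\end{equation}
If moreover $\mu$ is a finite nonatomic measure, $v\in L^1(\mu;\Hs)$, and $\Dc\ip{f}{w}=\ip{v}{w}\mu$ for every $w\in\Hs$, then $\Dc\norm{f}^2=2\ip{f}{v}\mu$.
\end{Lem}

\begin{proof}
Estimate \eqref{sq} follows from Lemma \ref{L:young} and the identity
\[
 \norm{f(t)}^2-\norm{f(s)}^2=\ip{f(t)+f(s)}{f(t)-f(s)}.
\]
Fix $q\in\oo{p,2}$ and $\eps>0$. Since $f$ has one-sided limits, there is a finite partition of $[a,b]$ such that $f$ oscillates by at most $\eps$ on each of its open intervals $I_j$. Let $\phi$ be equal to $f$ at the partition points, and constant on each $I_j$, where it equals one of the values of $f$ on $I_j$. Then $\theta:=f-\phi$ satisfies $\norm{\theta}_\infty\le\eps$ and $\V_p(\theta)\le2\V_p(f)$, so $\norm{\theta}_{(q)}\to0$ as $\eps\to0$ by \eqref{interp}.

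On each $I_j$ we have $\Dc\norm{\theta}^2=\Dc\norm{f}^2-2\ip{\phi}{v}\mu$, and the increments of $\theta$ within $I_j$ are those of $f$. We apply Lemma \ref{L:young} once to increments taken within all the $I_j$ and listed in increasing order of time. It shows that the total variation of the measure $\Dc\norm{f}^2-2\ip{\phi}{v}\mu$ is at most
\[
 \sum_j\V\big(\norm{\theta}^2|_{I_j}\big)\le2c_q\norm{\theta}_{(q)}\W(f).
\]
It remains to let $\eps\to0$.
\end{proof}

In the next two lemmas the assumptions of Theorem \ref{T:main} are in force. For $z\in\Hs$ we introduce the purely atomic, possibly infinite, measure
\[
 m_z:=\sum_{t\in S}\norm{g_t(z)-z}\,\delta_t .
\]
We set $\Us(t):=\Hs$ in case (A) and $\Us(t):=\Cs(t)$ in case (B). In both cases every point of $\Cs(t)$ is a limit of points of $\Int\Us(t)$, and the same holds at $t-$.

\begin{Lem}\label{L:loc}
{\rm(i)} If $t<b$ and $z\in\Int\Us(t)$, there is $\delta>0$ such that $m_x([t,t+\delta])<\infty$ for all $x$ near $z$. If $t>a$ and $z\in\Int\Us(t-)$, the same is true with $[t-\delta,t]$.

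{\rm(ii)} There are a subdivision of $[a,b]$ into consecutive closed intervals $J_1,\dots,J_l$, balls $B^1,\dots,B^l$, and $M<\infty$ such that $m_x(J_i)\le M$ for all $x\in B^i$ and all $i$.
\end{Lem}

\begin{proof}
Statement (i) is obvious in case (A). In case (B), let $\Ks,\Ks'\in\Conv$ have Hausdorff distance at most $r$. Comparing support functions, we see that $B_{2r}(z)\subseteq\Ks$ implies $B_r(z)\subseteq\Ks'$. Hence a fixed ball around $z$ lies in $\Cs(\tau-)$ for all $\tau\ne t$ near $t$ on the relevant side, and (i) follows.

For every interval $J$ the function $x\mapsto m_x(J)$ is lower semicontinuous. By Baire's theorem, if it is finite on a ball, then it is bounded on a smaller ball. So each $t$ has one-sided neighbourhoods in $[a,b]$ with the property required of the $J_i$, and (ii) follows by compactness.
\end{proof}

\begin{Lem}\label{L:approx}
Let $F\subseteq S$ be finite and $a\le s<t\le b$. There is a nonexpansive map $G:\Hs\to\Hs$ such that $G(y_F(s))=y_F(t)$ and $\norm{G(z)-z}\le(\lambda+m_z)(\oc{s,t})$ for all $z\in\Hs$. Moreover, whenever $m_z(\oc{s,t})<\infty$,
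\begin{align}
 \norm{y_F(t)-z}&\le\norm{y_F(s)-z}+(\lambda+m_z)(\oc{s,t}), \label{a1}\\
 \norm{y_F(t)-z}^2&\le\norm{y_F(s)-z}^2+2\int_{\oc{s,t}}\dist(z,\Cs(\tau))\de\lambda(\tau)\notag\\
 &\quad+2\norm{y_F-z}_\infty\,m_z(\oc{s,t}). \label{a2}
\end{align}
\end{Lem}

\begin{proof}
Let $\tau<\tau'$. By Section \ref{SS:moreau}, the classical process defines nonexpansive maps $\Cs(\tau)\to\Cs(\tau')$ and $\Cs(\tau)\to\Cs(\tau'-)$, which move every point by at most $\lambda(\oc{\tau,\tau'})$ and $\lambda(\oo{\tau,\tau'})$ respectively. We extend them to $\Hs$ by Proposition \ref{P:ext}. The point $y_F(t)$ is obtained from $y_F(s)$ by alternating such maps with the $g_\tau$, $\tau\in F\cap\oc{s,t}$. By \eqref{comp} their composition $G$ has the required properties, and \eqref{a1} follows.

Outside $F$ we have $\D y_F=v\lambda$ with $\norm{v}\le1$ and $-v\in N_{\Cs}(y_F)$. Therefore, outside $F$,
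\[
 \D\norm{y_F-z}^2\le2\ip{y_F-z}{v}\lambda\le2\ip{\Proj_{\Cs(\cdot)}(z)-z}{v}\lambda\le2\dist(z,\Cs(\cdot))\lambda .
\]
At $\tau\in F$ we have $\norm{y_F(\tau)-z}-\norm{y_F(\tau-)-z}\le m_z(\{\tau\})$, so $\norm{y_F-z}^2$ jumps by at most $2\norm{y_F-z}_\infty m_z(\{\tau\})$. This proves \eqref{a2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
For $t\in\oc{a,b}\smallsetminus S$ we write $g_t:=\Proj_{\Cs(t)}$.

\emph{Step 1: uniqueness.} Let $y_1,y_2$ be solutions, possibly with different initial points, with measures $\mu_j$ and densities $v_j$. If $t\in\oc{a,b}\smallsetminus S$, then $y_j(t-)-y_j(t)\in N_{\Cs(t)}(y_j(t))$ by \eqref{s2} and \eqref{s3}. Thus $y_j(t)=g_t(y_j(t-))$ for every $t\in\oc{a,b}$, and all jumps of the right continuous function $\norm{y_1-y_2}^2$ are nonpositive.

Let $\mu:=\mu_1^c+\mu_2^c$ and $\widetilde v_j:=v_j\,\mathrm{d}\mu_j^c/\mathrm{d}\mu$. Then $\Dc\ip{y_j}{w}=\ip{\widetilde v_j}{w}\mu$ for all $w$, and $-\widetilde v_j\in N_{\Cs}(y_j)$ $\mu$-a.e. By Lemma \ref{L:chain},
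\[
 \Dc\norm{y_1-y_2}^2=2\ip{y_1-y_2}{\widetilde v_1-\widetilde v_2}\mu\le0 .
\]
Hence $\norm{y_1-y_2}$ is nonincreasing by \eqref{decomp}.

\emph{Step 2: a weak limit.} Let $y_n:=y_{F_n}$, and take $J_i$, $B^i$, $M$ from Lemma \ref{L:loc}. By Lemma \ref{L:approx}, the values of $y_n$ along any partition of $J_i$ form an orbit of nonexpansive maps whose displacements at each point of $B^i$ add up to at most $\V(\Cs)+M$. Applying Lemma \ref{L:orbit} on $J_1,\dots,J_l$ in turn, we obtain
\[
 \sup_n\big(\norm{y_n}_{(3/2)}+\W(y_n)\big)<\infty .
\]
By \eqref{sq} the variations of $\norm{y_n}^2$ are bounded as well. All the $y_n$ take values in one separable subspace. So Helly's theorem and a diagonal argument provide a subsequence, not relabelled, such that
\[
 y_n(t)\rightharpoonup y(t),\qquad\norm{y_n(t)}^2\to\psi(t)\qquad\forall t\in[a,b].
\]
The limit satisfies \eqref{s1}, and $\V_{3/2}(y)$, $\W(y)$, $\V(\psi)$ are finite by lower semicontinuity. Note that $y(t-)\in\Cs(t-)$. The function $\rho:=\psi-\norm{y}^2$ is nonnegative, has bounded variation by \eqref{sq}, and vanishes at $a$. For $z\in\Hs$ we set
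\begin{equation}\label{fz}
 f_z:=\lim_n\norm{y_n-z}^2=\psi-2\ip{y}{z}+\norm{z}^2=\norm{y-z}^2+\rho .
\end{equation}
We shall prove that $\rho$ is nonincreasing.

\emph{Step 3: the jumps.} Let $t<b$ and $z\in\Int\Us(t)$. By \eqref{a1} we have $f_z(s)^{1/2}\le f_z(t)^{1/2}+(\lambda+m_z)(\oc{t,s})$ for $s>t$, so $f_z(t+)\le f_z(t)$ by Lemma \ref{L:loc}(i). Letting $z\to y(t)$ we find
\begin{equation}\label{jr}
 \norm{y(t+)-y(t)}^2+\rho(t+)\le\rho(t).
\end{equation}
Now let $t>a$ and $z\in\Int\Us(t-)$. For large $n$ we have $y_n(t)=g_t(y_n(t-))$, whence
\[
 \norm{y_n(t)-g_t(z)}\le\norm{y_n(t-)-z}\le\norm{y_n(s)-z}+(\lambda+m_z)(\oo{s,t})\qquad\forall s<t .
\]
Letting $n\to\infty$, then $s\nearrow t$, and then $z\to y(t-)$, we find
\begin{equation}\label{jl}
 \norm{y(t)-g_t(y(t-))}^2+\rho(t)\le\rho(t-).
\end{equation}

\emph{Step 4: the nonatomic part.} We let $n\to\infty$ in \eqref{a2} and take nonatomic parts. Since $m_z$ is purely atomic, we get
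\begin{equation}\label{dc}
 \Dc f_z\le2\dist(z,\Cs(\cdot))\,\lambda^c\qquad\text{on every interval $J$ with $m_z(J)<\infty$}.
\end{equation}
Write $B^i=B_r(c)$, and let $\Lambda$ be an upper bound for $2\dist(z,\Cs(t))$, $z\in B^i$, $t\in J_i$. By \eqref{fz} we have $\Dc f_{c\pm w}=\Dc f_c\mp2\Dc\ip{y}{w}$. So \eqref{dc} gives
\[
 2\,|\Dc\ip{y}{w}|\le\Lambda\lambda^c-\Dc f_c\quad\text{on }J_i,\qquad\text{whenever }\norm{w}\le r .
\]
Consequently there is a finite nonatomic positive measure $\mu_0$ on $[a,b]$ such that
\[
 \lambda^c\le\mu_0,\qquad|\Dc\psi|\le\mu_0,\qquad|\Dc\ip{y}{w}|\le\norm{w}\mu_0\quad\forall w\in\Hs .
\]
The functionals $w\mapsto\Dc\ip{y}{w}(E)$, where $E$ is a Borel set, thus define an $\Hs$-valued measure dominated by $\mu_0$. By the Radon--Nikodym property of $\Hs$ \cite{DieUhl77} there is $v\in L^1(\mu_0;\Hs)$ with $\Dc\ip{y}{w}=\ip{v}{w}\mu_0$ for all $w$. Writing $\Dc\psi=h\mu_0$, we have $\Dc f_z=(h-2\ip{v}{z})\mu_0$.

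Now $\mu_0$-almost every $t$ lies in $\oo{a,b}$, is a continuity point of $\Cs$, and is a $\mu_0$-Lebesgue point of $h$ and $v$ \cite[2.9.9]{Fed69}. Fix such a $t$ and let $z\in\Int\Us(t)=\Int\Us(t-)$. By Lemma \ref{L:loc}(i), inequality \eqref{dc} holds near $t$. Averaging it over $[t-\eps,t+\eps]$ and letting $\eps\to0$, we get $h(t)-2\ip{v(t)}{z}\le2\dist(z,\Cs(t))$. By continuity in $z$,
\begin{equation}\label{minty}
 h(t)\le2\ip{v(t)}{z}\qquad\forall z\in\Cs(t).
\end{equation}
Choosing $z=y(t)$ and using Lemma \ref{L:chain}, we arrive at
\begin{equation}\label{drho}
 \Dc\rho=(h-2\ip{y}{v})\mu_0\le0 .
\end{equation}

\emph{Step 5: existence.} By \eqref{decomp}, \eqref{jr}, \eqref{jl} and \eqref{drho} the function $\rho$ is nonincreasing, hence $\rho=0$. Therefore $y_n(t)\to y(t)$ strongly, $y$ is right continuous by \eqref{jr}, and $y(t)=g_t(y(t-))$ for all $t>a$ by \eqref{jl}. Moreover $h=2\ip{y}{v}$ $\mu_0$-a.e., so \eqref{minty} says that $-v(t)\in N_{\Cs(t)}(y(t))$ for $\mu_0$-a.e. $t$.

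Let $\Delta(t):=y(t)-y(t-)$. Since $\sum_t|\ip{\Delta(t)}{w}|\le\W(y)\norm{w}$, every subseries of $\sum_t\Delta(t)$ converges weakly. By the Orlicz--Pettis theorem \cite{DieUhl77} the series converges unconditionally. For $t\notin S$ we have $-\Delta(t)\in N_{\Cs(t)}(y(t))$ and $\norm{\Delta(t)}\le\lambda(\{t\})$. We set $\mu:=\mu_0+\sum_{t\notin S}\norm{\Delta(t)}\delta_t$, and we redefine $v$ as $\Delta/\norm{\Delta}$ at the atoms of $\mu$. Then \eqref{s2} holds, and \eqref{s3} follows from \eqref{decomp} applied to the functions $\ip{y}{w}$. Thus $y$ is a solution. If $\dim\Hs=d<\infty$, then $\V(y)\le d\,\W(y)<\infty$.

\emph{Step 6: uniform convergence.} By uniqueness the whole sequence $(y_n)$ converges pointwise to $y$. It suffices to show that $y_n(s_n)-y(s_n)\to0$ along any subsequence on which $s_n$ tends to some $t$ strictly from one side. If $s_n>t$, then by \eqref{a1} and Lemma \ref{L:loc}(i)
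\[
 \limsup_n\norm{y_n(s_n)-z}\le\norm{y(t)-z}\qquad\forall z\in\Int\Us(t),
\]
so $y_n(s_n)\to y(t)=\lim_ny(s_n)$. If $s_n<t$, then for $s<t$ and $z\in\Int\Us(t-)$
\[
 \limsup_n\norm{y_n(s_n)-z}\le\norm{y(s)-z}+(\lambda+m_z)(\oo{s,t}).
\]
Letting $s\nearrow t$ and $z\to y(t-)$ we get $y_n(s_n)\to y(t-)=\lim_ny(s_n)$.
\end{proof}

We turn to the lower bounds. Both are built from the following map, which pushes one point by $\alpha$ and has a much smaller effect outside a cone.

\begin{Lem}\label{L:cone}
Let $u,e\in\Hs$, $\norm{e}=1$, $\alpha>0$ and $0<\delta\le1$. There is a nonexpansive map $g:\Hs\to\Hs$ such that $g(u-\alpha e)=u$, $\norm{g-\Id}_\infty=\alpha$, and
\[
 \ip{u-x}{e}\le\delta\norm{u-x}\quad\Longrightarrow\quad\norm{g(x)-x}\le\delta\alpha .
\]
\end{Lem}

\begin{proof}
Let $\Ks$ be the closed convex hull of $\{\alpha e\}\cup B_{\delta\alpha}(0)$, and let
\[
 g(x):=x+\Proj_\Ks(u-x)=u-(\Id-\Proj_\Ks)(u-x).
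\]
Since $\Id-\Proj_\Ks$ is nonexpansive, so is $g$. The first two properties follow from $\alpha e\in\Ks\subseteq B_\alpha(0)$. Let $\xi:=u-x$ satisfy $\ip{\xi}{e}\le\delta\norm{\xi}$. If $\norm{\xi}\le\delta\alpha$, then $\Proj_\Ks(\xi)=\xi$. Otherwise the point $\xi':=\delta\alpha\xi/\norm{\xi}$ maximizes $\ip{\xi}{\cdot}$ on $\Ks$, and $\xi-\xi'$ is a positive multiple of $\xi$, so $\Proj_\Ks(\xi)=\xi'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:sharp}]
Theorem \ref{T:main} shows that (i) implies (ii). Assume (ii). By a dilation we may suppose that $\sum_k\alpha_k^{3/2}=1$. Let $(e_k)$ be the canonical basis of $\ell^2$ and $u_k:=\sum_{j\le k}\alpha_je_j$, $u_0:=0$. Let $g_{t_k}$ be the map of Lemma \ref{L:cone} with data $u_k$, $e_k$, $\alpha_k$ and $\delta=\alpha_k^{1/2}$. Then $g_{t_k}(u_{k-1})=u_k$.

Fix $x=(x_j)\in\ell^2$, and let $I$ be the set of those $k$ for which
\begin{equation}\label{active}
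 (\alpha_k-x_k)^2>\alpha_k\norm{u_k-x}^2 .
\end{equation}
By Lemma \ref{L:cone},
\begin{equation}\label{tot}
 \sum_k\norm{g_{t_k}(x)-x}\le\sum_{k\notin I}\alpha_k^{3/2}+\sum_{k\in I}\alpha_k\le1+\sum_{k\in I}\alpha_k .
\end{equation}
Set $\eta_j:=\min\{|x_j|,|\alpha_j-x_j|\}$ and $\Lambda:=\sum_j\eta_j^2$, so that $\Lambda\le\norm{u_k-x}^2$ for every $k$. We split $I$ into
\[
 I_1:=\{k\in I:|\alpha_k-x_k|\le2\eta_k\},\qquad I_2:=I\smallsetminus I_1 .
\]
For $k\in I_1$, \eqref{active} gives $\alpha_k\Lambda<4\eta_k^2$. So either $I_1$ is empty or $\Lambda>0$, and in both cases $\sum_{k\in I_1}\alpha_k\le4$.

For $k\in I_2$ we must have $\eta_k=|x_k|<|\alpha_k-x_k|/2$, and therefore $\frac23\alpha_k<|\alpha_k-x_k|<2\alpha_k$. Since $\alpha$ is nonincreasing, \eqref{active} gives
\[
 4\alpha_k^2>\alpha_k\sum_{j\in I_2,\ j\le k}(\alpha_j-x_j)^2\ge\frac49\,\alpha_k^2\sum_{j\in I_2,\ j\le k}\alpha_j\qquad\forall k\in I_2 .
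\]
Thus $\sum_{k\in I_2}\alpha_k\le9$, and the sum in \eqref{tot} is at most $14$.

In particular (A) holds. The solution is the limit of the functions $y_{\{t_1,\dots,t_n\}}$, so $y(t_k-)=u_{k-1}$ and $y(t_k)=u_k$ for every $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:dim}]
\emph{Step 1: proof of \eqref{glob}.} If the assumption of Lemma \ref{L:key} holds on all of $\Hs$, we may let $r\to\infty$, and the right hand side of \eqref{key} becomes $24M$. Applied to finitely many maps $\Id-g_t$ and arbitrary points, this gives the first inequality in \eqref{glob}. Applied to the maps $\Id-G$ provided by Lemma \ref{L:approx} for the intervals of a partition, it gives $\V_{3/2}(y_F)\le24(\V(\Cs)+M)$. This bound passes to the limit $y$.

\emph{Step 2: proof of \eqref{dim}.} Since $\V(y_F)\le\V(\Cs)+\sum_t\norm{g_t-\Id}_\infty$, only the first inequality needs a proof. Let $A_t:=\Id-g_t$ and $h_t(x):=\sup_z\ip{A_t(z)}{x}$. This function is convex and positively homogeneous, with Lipschitz constant $\norm{A_t}_\infty\le M$. Let $h_t$ be differentiable at $x$, and let $\xi$ be a cluster point of $A_t(Rx)$ as $R\to\infty$. Then $\ip{\xi}{\cdot}\le h_t$, while the inequalities $\ip{A_t(Rx)-A_t(z)}{x-z/R}\ge0$ give $\ip{\xi}{x}\ge h_t(x)$. So $\xi=\nabla h_t(x)$. It follows that $\sum_t\norm{\nabla h_t(x)}\le M$ for almost every $x$. If $\Gamma$ is a standard Gaussian vector in $\ar^d$, it is therefore enough to show that
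\begin{equation}\label{gauss}
 \Ex\norm{\nabla h_t(\Gamma)}\ge\frac{\norm{A_t}_\infty}{4\kappa_d}.
\end{equation}
We may assume $A_t\ne0$. Let $h:=h_t/\norm{A_t}_\infty$ and $\beta:=\Ex\norm{\nabla h(\Gamma)}$. Then $\norm{\nabla h}\le1$, and by compactness $h\ge\ip{e}{\cdot}$ for some unit vector $e$. By convexity, for $\tau>0$,
\[
 \tau\le\Ex h(\Gamma+\tau e)\le\Ex h(\Gamma)+\tau\,\Ex\norm{\nabla h(\Gamma+\tau e)} .
\]
We have $h(\Gamma)=\ip{\nabla h(\Gamma)}{\Gamma}$, and $\nabla h(\Gamma)$ depends only on the direction of $\Gamma$, which is independent of $\norm{\Gamma}$. Hence $\Ex h(\Gamma)\le\beta\sqrt d$. By the Cauchy--Schwarz inequality,
\[
 \Ex\norm{\nabla h(\Gamma+\tau e)}=\Ex\big[\norm{\nabla h(\Gamma)}\exp(\tau\ip{\Gamma}{e}-\tau^2/2)\big]\le\sqrt\beta\,\exp(\tau^2/2).
\]
For $\tau=\frac12\sqrt{\log d}$ we obtain $1\le2\kappa_d\beta+d^{1/8}\sqrt\beta$. So either $\beta\ge1/(4\kappa_d)$ or $\beta\ge1/(4d^{1/4})$. As $d^{1/4}\le\kappa_d$, \eqref{gauss} holds in both cases.

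\emph{Step 3: the example.} If $d<18$, then $\kappa_d<8$ and a single translation will do. Otherwise let $n:=\lfloor d/2\rfloor\ge9$ and $\eta:=\sqrt{(\log n)/n}$. Then $n^{-1/2}\le\eta\le1/2$ and $\eta\le2/\kappa_d$. For $\xi,\zeta\in\{-1,1\}^n$ consider the unit vectors
\[
 \gamma_{\xi,\zeta}(\theta):=n^{-1/2}(\xi\cos\theta,\zeta\sin\theta)\in\ar^{2n}\subseteq\ar^d .
\]
By Hoeffding's inequality, for fixed $\theta$ and $x$,
\begin{equation}\label{hoef}
 4^{-n}\,\#\big\{(\xi,\zeta):\ip{x}{\gamma_{\xi,\zeta}(\theta)}>\eta\norm{x}\big\}\le\exp(-n\eta^2/2)=n^{-1/2}\le\eta .
\end{equation}
We replace each arc $\gamma_{\xi,\zeta}([0,\pi/2])$ by an inscribed polygonal line with $l$ sides of equal length $\alpha$, where $l$ is so large that $\alpha\le2\eta$. These lines join every point $n^{-1/2}(\xi,0)$ to every point $n^{-1/2}(0,\zeta)$, so they form a connected graph. Let $u_0,\dots,u_N$ be a closed walk which runs through every side exactly once in each direction, and write $u_k-u_{k-1}=\alpha e_k$. Choose times $t_1<\dots<t_N$ in $\oc{a,b}$, and let $g_{t_k}$ be the map of Lemma \ref{L:cone} with data $u_k$, $e_k$, $\alpha$ and $\delta=2\eta$. The solution starting from $u_0$ has $\V(y)=N\alpha$.

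Fix $x\in\ar^d$. For a step along the line labelled $(\xi,\zeta)$ we have $u_k=\gamma_{\xi,\zeta}(\theta)$ and $-e_k=\gamma_{\xi,\zeta}(\theta')$. The angles $\theta,\theta'$ depend only on the position of the side in the line and on the direction of travel. By \eqref{hoef}, all but at most $2\eta N$ indices $k$ satisfy
\[
 \ip{x}{u_k}\le\eta\norm{x},\qquad-\ip{x}{e_k}\le\eta\norm{x}.
\]
For these $k$ we have $\norm{u_k-x}^2\ge1-\norm{x}+\norm{x}^2\ge(1+\norm{x})^2/4$. Since $\ip{u_k}{e_k}=\alpha/2\le\eta$, it follows that
\[
 \ip{u_k-x}{e_k}\le\eta(1+\norm{x})\le2\eta\norm{u_k-x},
\]
and so $\norm{g_{t_k}(x)-x}\le2\eta\alpha$. Each remaining index contributes at most $\alpha$. Therefore $0<M\le4\eta N\alpha\le8\V(y)/\kappa_d$.
\end{proof}

\section{Applications}\label{S:appl}

We conclude with a consequence for iterations and with two results on the assumptions of Theorem \ref{T:main}.

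\subsection{Infinite products of nonexpansive maps}

Strong convergence is known for quasi-Fej\'er sequences whose target set has interior points (cf. \cite[Proposition 3.10]{Com01}, and \cite{AraBau25} for recent related results). For sequences generated by nonexpansive maps we can determine the optimal summability exponent of the steps.

\begin{Thm}
Let $G_k:\Hs\to\Hs$, $k\ge1$, be nonexpansive, and assume that $\sum_k\norm{G_k(x)-x}<\infty$ for all $x$ in a nonempty open set. Then every sequence with $u_k=G_k(u_{k-1})$ has finite $3/2$-variation. In particular it converges strongly and $\sum_k\norm{u_k-u_{k-1}}^{3/2}<\infty$. In $\ell^2$ the exponent $3/2$ cannot be lowered.
\end{Thm}

\begin{proof}
By Baire's theorem the series is bounded on some ball, so Lemma \ref{L:orbit} applies with constants independent of $N$. The last statement follows from Theorem \ref{T:sharp}.
\end{proof}

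\subsection{Necessity of pointwise summability in finite dimension}

When $\Cs$ is constant, neither \eqref{unif} nor (A) depends on the times at which the maps act. For $\Cs(t)=\ar^d$, no sufficient condition with this property can be weaker than (A).

\begin{Thm}
Let $\Cs(t)=\Hs=\ar^d$ for all $t$, and let $G_k:\ar^d\to\ar^d$, $k\ge1$, be nonexpansive. The following are equivalent.
\begin{itemize}
\item[(i)] $\sum_k\norm{G_k(x)-x}<\infty$ for every $x\in\ar^d$.
\item[(ii)] For every sequence of distinct times $t_k\in\oc{a,b}$ and every $y_0\in\ar^d$, problem \eqref{i1}--\eqref{i4} with $S=\{t_k\}$ and $g_{t_k}=G_k$ has a solution.
\end{itemize}
\end{Thm}

\begin{proof}
By Theorem \ref{T:main}, (i) implies (ii). Assume (ii), take $t_k\searrow a$, set $A_k:=\Id-G_k$, and fix $x$. Let $E$ consist of the vectors of the canonical basis and their opposites. For $w\in E$ let $y^w$ be a solution starting from $x+w$, and set $u_k^w:=y^w(t_k-)$. Then $\sum_k\norm{A_k(u_k^w)}\le\V(y^w)<\infty$. By right continuity, $\norm{u_k^w-x-w}\le1/(2\sqrt d)$ for all $w\in E$ when $k$ is large. For such $k$ choose $w\in E$ with $\ip{A_k(x)}{w}\ge\norm{A_k(x)}/\sqrt d$. By monotonicity,
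\[
 \frac{\norm{A_k(x)}}{2\sqrt d}\le\ip{A_k(x)}{u_k^w-x}\le\ip{A_k(u_k^w)}{u_k^w-x}\le2\sum_{w'\in E}\norm{A_k(u_k^{w'})}.
\]
Summing over $k$ gives (i).
\end{proof}

\subsection{An example without solutions}

Let $\Hs=\ell^2$, with canonical basis $(e_k)$, let $y_0=e_1$, and let $S=\{t_k\}$ with $a<t_1<t_2<\cdots\to b$. Let $g_{t_k}$ be the isometry which exchanges the coordinates $k$ and $k+1$, so that
\[
 g_{t_k}(x)-x=(x_{k+1}-x_k)(e_k-e_{k+1}).
\]
We take $\Cs$ constant, equal either to $\ell^2$ or to the closed convex set $\Ks:=\{x:\sum_k|x_k|\le1\}$. On $[a,t]$ with $t<b$ only finitely many maps act, so by uniqueness a solution would satisfy $y(t_k)=e_{k+1}$ for all $k$. It would have no left limit at $b$. Thus there is no solution in either case, and this rules out three further extensions of Theorem \ref{T:main}.
\begin{itemize}
\item[(a)] Condition (A) cannot be required only on a dense subspace, since here it holds at every $x\in\ell^1$.
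\item[(b)] Absolute convergence in (A) cannot be replaced by unconditional convergence. Indeed, for every $x\in\ell^2$ both the even and the odd terms of $\sum_k(g_{t_k}(x)-x)$ are orthogonal and square summable.
\item[(c)] The assumption on the interior cannot be removed from (B), even if $\Cs$ is constant and the series is bounded, since $\sum_k\norm{g_{t_k}(x)-x}\le2\sqrt2$ for all $x\in\Ks$.
\end{itemize}

\end{document}
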